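# Self-Graded Crowds: The Exact Worst-Case Steady-State Error for Independent, Correctly Oriented Workers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The CrowdSelect system of Qiu et al. weights each worker by an estimated error rate. It obtains the estimate by grading the worker against a few gold tasks and, on all other tasks, against its own fused answers. We determine how much accuracy this feedback can lose. We consider binary tasks and a fixed set of workers with independent, symmetric errors, and we assume that the initial estimates correctly tell honest workers from malicious ones. Let $g$ be the share of gold tasks and $\varepsilon$ the error of the optimally weighted vote. When estimates equal long-run frequencies, the supremum of the steady-state error over all crowds is exactly

$$W(g,\varepsilon)=\frac{\varepsilon}{\max\{2\varepsilon,\;2g-1+2(1-g)\varepsilon\}}.$$

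Two workers already give the worst case. A constant-factor guarantee therefore exists if and only if more than half of the tasks are gold, and the best factor is $1/(2g-1)$. For $g>1/2$ we extend the upper bound, with additive terms, to finite records and drifting workers. For crowds that contain a random guesser and have large total squared bias $D$, a gold share of $(1+o(1))\ln D/(2D)$ is the sharp threshold for excluding steady states of chance-level accuracy.

## 1. INTRODUCTION

A requester on a crowdsourcing platform rarely knows how accurate the workers are. Gold tasks, whose answers are known, measure accuracy but produce no new labels. It is therefore common to grade workers against the consensus of the crowd as well [6, 9].

CrowdSelect [13] does both. It records whether each worker agrees with a *standard answer*, which is the truth on gold tasks and the weighted majority elsewhere. From this record it predicts error rates, which determine the next weights. Its authors note that grading against estimated answers can distort the rates, and they add periodic gold tests for this reason. Their error bounds, however, treat the predicted rates as true. They do not say how much gold is needed for such bounds to survive the feedback.

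The difficulty is that a heavily weighted worker helps to write the answers against which that worker is graded. The high weight can then confirm itself. This paper measures the effect for a fixed set of independent workers with symmetric errors. We assume that the workers are *correctly oriented*: the initial estimates may be arbitrarily inaccurate, but none lies on the wrong side of $1/2$. Our results are as follows.

1. **The exact worst case (Theorem 4.1).** With long records, steady states have error at most $W(g,\varepsilon)$, and two-worker examples approach this value. For $g\le 1/2$, the system can stay at chance level however small $\varepsilon$ is.
2. **Finite records and drift (Theorem 4.2).** For $g>1/2$, the upper bound is approached geometrically, up to additive terms for sampling and drift. Here error rates must stay on their side of $1/2$, and estimates are truncated accordingly.
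3. **A natural repair fails (Proposition 4.1).** If each worker is graded against the vote of the *other* workers, no constant-factor guarantee holds for any $1/2\le g<1$.
4. **Large crowds (Theorem 5.1).** Let $D=\sum_i(1-2p_i)^2$ be large, where the $p_i$ are the true error rates. Above a gold share of about $\ln D/(2D)$, every steady state has exponentially small error. Below it, one random guesser can control the vote forever.

Section 2 outlines the argument and Section 3 defines the model. Sections 4 and 5 treat arbitrary and large crowds. Section 6 discusses related work, and Section 7 concludes.

## 2. OVERALL APPROACH

Self-grading distorts an error rate in two opposite directions, which we bound separately. Let $e$ be the true error of the current vote.

The first distortion is *self-agreement*. A worker who swings the vote is marked correct even when wrong, and so looks too good. We control the combined effect through a dimension-free inequality: the square root of a vote's error is 1-Lipschitz in the square roots of the error rates (Lemma 4.1). It follows that, in a steady state, the error the system believes it has is at least $ge$.

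The second distortion is *noise in the standard answer*, which makes workers look too bad. The system in effect treats this shared noise as independent across workers. A comparison from the theory of broadcasting on trees [7] shows that independent noise is less harmful than shared noise (Lemma 4.2). Hence the believed error is at most $\varepsilon+(1-g)(1-2\varepsilon)e$.

Comparing the two estimates bounds $e$. Both become tight for the same pair of workers, which makes the result exact.

## 3. WORKER MODEL AND SELF-GRADING

### 3.1 Framework and notations

**Table 1: Notations**

| Notation | Description |
|---|---|
| $N$ | Number of hired workers |
| $Z$, $Y_i$ | True label and answer of worker $i$, in $\{-1,1\}$ |
| $X_i$ | Indicator of $Y_i\ne Z$ |
| $p_i$, $r_i$ | True and estimated error rates |
| $\delta_i$ | Bias $1-2p_i$ |
| $g$, $h$ | Gold share $g\in(0,1]$, and $h=1-g$ |
| $F_r$ | Fused answer under estimates $r$ |
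| $\mathrm{err}(r,p)$ | $\Pr(F_r\ne Z)$ under true rates $p$ |
| $\mathrm{opt}(p)$ | Least error of any fusion rule |

As in [13], the label $Z$ is uniform. The $X_i$ are independent of each other and of $Z$, with means $p_i\in(0,1)$. The fused answer is

$$F_r=\operatorname{sign}\Big(\sum_i w_iY_i\Big),\qquad w_i=\ln\frac{1-r_i}{r_i},$$

with ties broken by a fair coin. With true rates this rule is optimal, also among randomized rules [11]. Thus $\mathrm{opt}(p)=\mathrm{err}(p,p)$.

Reversing a malicious worker's answers replaces $p_i,r_i$ by $1-p_i,1-r_i$ and leaves the vote unchanged. Correct orientation therefore lets us assume throughout that

$$p,\ r\in(0,1/2]^N .$$

If a share $g$ of the tasks is gold, worker $i$ disagrees with the standard answer with probability

$$G_p(r)_i=g\,p_i+h\Pr(Y_i\ne F_r).\tag{1}$$

The same formula applies if gold tasks are scarce but receive total weight $g$ in the record. A **steady state** is a vector $r\in(0,1/2]^N$ with $G_p(r)=r$.

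This definition idealizes the predictor of [13] as one that returns the exact mean of a stationary record. We keep the hired set fixed and apply no filtering, so that any loss comes from grading alone. Below, $\|\cdot\|$ is the Euclidean norm, and square roots and positive parts of vectors are taken coordinatewise.

### 3.2 The grading map

Let $u_r(x)\in\{0,\frac12,1\}$ be the probability that $F_r\ne Z$ given $X=x$. This function is nondecreasing, and $u_r(\mathbf 1-x)=1-u_r(x)$. Hence $\mathrm{err}(r,p)$ is nondecreasing in $p$ and at most $1/2$. The same holds for $\mathrm{opt}(p)=\min_r\mathrm{err}(r,p)$.

The *influence* of worker $i$ is

$$d_i=\mathbb E[u_r\mid X_i=1]-\mathbb E[u_r\mid X_i=0]\in[0,1].$$

**Lemma 3.1.** *Let $e=\mathrm{err}(r,p)$ and $q=G_p(r)$. Then*

$$q_i=p_i+h\,\mathbb E[(1-2X_i)u_r]=p_i+he(1-2p_i)-2hp_i(1-p_i)d_i,\tag{2}$$

*and*

$$p_i(1-hd_i)\le q_i\le p_i+he(1-2p_i).\tag{3}$$

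*In particular $gp_i\le q_i\le1/2$, so grading preserves correct orientation.*

PROOF. We have $\Pr(Y_i\ne F_r)=p_i+e-2\mathbb E[X_iu_r]$ and $\mathbb E[X_iu_r]=p_i(e+(1-p_i)d_i)$. These give Equ. (2). The upper bound in Equ. (3) follows from $d_i\ge0$. For the lower bound, substitute $e=\mathbb E[u_r\mid X_i=0]+p_id_i\ge p_id_i$ into Equ. (2). □

The next lemma is the usual convergence argument for classification EM [5].

**Lemma 3.2.** *From every start, the iteration $r^{t+1}=G_p(r^t)$ reaches a steady state in finitely many steps.*

PROOF. Let $C(q,r)=-\sum_i[q_i\ln r_i+(1-q_i)\ln(1-r_i)]$. For fixed $r$, this equals $\sum_iw_iq_i$ plus a constant. On every task, $F_r$ minimizes the total weight of the workers who disagree with it. For $t\ge1$, the vector $r^t$ itself results from grading against some rule, so

$$C(r^{t+1},r^{t+1})\le C(r^{t+1},r^t)\le C(r^t,r^t).$$

The first step is Gibbs' inequality, which is strict unless $r^{t+1}=r^t$. There are finitely many functions $u_r$, so $G_p$ takes finitely many values. □

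## 4. WORST-CASE ERROR

### 4.1 The steady-state problem

**Problem Formulation.**

*Instance:* A gold share $g\in(0,1]$ and an error level $\varepsilon\in(0,1/2)$.

*Question:* What is the supremum of $\mathrm{err}(r,p)$ over all $N$, all $p\in(0,1/2]^N$ with $\mathrm{opt}(p)=\varepsilon$, and all steady states $r$?

### 4.2 Two inequalities

**Lemma 4.1.** *Let $u:\{0,1\}^N\to[0,1]$, and let $U(p)$ be the mean of $u(X)$ under rates $p$. For $p,p'\in(0,1/2]^N$,*

$$\big|\sqrt{U(p)}-\sqrt{U(p')}\big|\le\big\|\sqrt p-\sqrt{p'}\big\|.\tag{4}$$

*The same inequality holds with $\mathrm{opt}$ in place of $U$. If $u$ is nondecreasing, then*

$$\sqrt{U(p)}\le\sqrt{U(p')}+\big\|(\sqrt p-\sqrt{p'})_+\big\|.\tag{5}$$

PROOF. Write $d_i=\partial U/\partial p_i$. We first show that

$$\sum_ip_id_i^2\le U(p).\tag{6}$$

Suppose all $p_i=1/2$, and put $v(x)=(u(x)-u(\mathbf 1-x))/2$. The functions $2X_i-1$ are orthonormal, and $\mathbb E[v(X)(2X_i-1)]=d_i/2$. Bessel's inequality, together with $(a-b)^2\le a+b$ for $a,b\in[0,1]$, gives

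$$\tfrac14\sum_id_i^2\le\mathbb Ev^2\le\tfrac12U.$$

This is Equ. (6) in the uniform case.

For general $p$, put each $i$ into a random set $A$ independently with probability $2p_i$. Let $X_i$ be a fair bit for $i\in A$, and zero otherwise. Then $X$ has rates $p$. For $i\in A$, let $d_{i,A}$ be the influence of $i$ conditional on $A$, so that $\mathbb E[d_{i,A}\mid i\in A]=d_i$. The uniform case and Jensen's inequality give

$$U(p)\ge\tfrac12\sum_i\mathbb E\big[1_{i\in A}\,d_{i,A}^2\big]\ge\sum_ip_id_i^2.$$

We may assume $u\not\equiv0$, so $U>0$. In the coordinates $\sqrt{p_i}$, the gradient of $\sqrt U$ has squared norm $\sum_ip_id_i^2/U\le1$. The domain is convex, which proves Equ. (4). The function $\sqrt{\mathrm{opt}}$ is a minimum of such functions, so it is also 1-Lipschitz. For Equ. (5), apply Equ. (4) to $p$ and $\min(p,p')$, and use monotonicity. □

The next lemma follows from a comparison of Evans, Kenyon, Peres and Schulman [7]. We include a proof, whose two-worker step is their construction.

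**Lemma 4.2.** *Let $\nu\in[0,1/2]$ and $p_i'=p_i+\nu(1-2p_i)$. Then*

$$\mathrm{opt}(p')\le\mathrm{opt}(p)+\nu\,(1-2\,\mathrm{opt}(p)).$$

PROOF. Put $\kappa=1-2\nu$. Take independent signs $\xi,\xi_1,\dots,\xi_N$ of mean $\kappa$ and $\zeta_1,\dots,\zeta_N$ of means $\delta_1,\dots,\delta_N$, all independent of $Z$. The answers $Y_i'=Z\xi_i\zeta_i$ have rates $p'$.

We claim that a randomized map, which does not use $Z$, turns $Y'$ into a vector with the conditional law of $(Z\xi\zeta_i)_i$ given $Z$. This suffices. Applied to that vector, $F_p$ recovers $Z\xi$ with error $\mathrm{opt}(p)$, independently of $\xi$. It therefore recovers $Z$ with the stated error.

The claim is trivial for $N=1$. For $N=2$, assume $\delta_1\ge\delta_2$ and put

$$\alpha=\frac{1-\delta_1^2}{1-\kappa^2\delta_1^2}.$$

With probability $\alpha$, output $(Y_1',Y_2')$. Otherwise output $(Y_1',\chi Y_1')$, where $\chi$ is a fresh sign of mean $\delta_2/\delta_1$. (If $\delta_1=0$, then $\alpha=1$.) Given $Z$, the outputs have means $\kappa\delta_1Z$ and $\kappa\delta_2Z$. Their product has mean

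$$\alpha\kappa^2\delta_1\delta_2+(1-\alpha)\delta_2/\delta_1=\delta_1\delta_2.$$

These three moments determine the law of two signs, and they are the required ones.

For $N>2$, use induction to turn the first $N-1$ answers into $Z\xi\zeta$, where $\zeta=(\zeta_1,\dots,\zeta_{N-1})$. The unordered pair $\{\zeta,-\zeta\}$ is observable and is independent of $(Z,\xi,Y_N')$. Condition on it, and let $v$ be its more probable member, with a fixed choice in case of a tie. Then $\zeta=\zeta_0v$ for a sign $\zeta_0$ with known mean in $[0,1)$. Apply the two-worker map to $(Z\xi\zeta_0,\,Y_N')$ and multiply $v$ by the first output. The resulting vector has the required law. □

### 4.3 The exact bound

**Lemma 4.3.** *Let $e=\mathrm{err}(r,p)$, $q=G_p(r)$ and $\varepsilon=\mathrm{opt}(p)$. Then*

$$\big\|(\sqrt p-\sqrt q)_+\big\|\le(1-\sqrt g)\sqrt e,\tag{7}$$

$$\mathrm{opt}(q)\le\varepsilon+h(1-2\varepsilon)e.\tag{8}$$

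PROOF. The function $d\mapsto1-\sqrt{1-hd}$ is convex on $[0,1]$, with endpoint values $0$ and $1-\sqrt g$. By Equ. (3),

$$\sqrt{p_i}-\sqrt{q_i}\le\sqrt{p_i}\,\big(1-\sqrt{1-hd_i}\big)\le(1-\sqrt g)\sqrt{p_i}\,d_i.$$

Equ. (6) now gives Equ. (7). Equ. (8) follows from the upper bound in Equ. (3), the monotonicity of $\mathrm{opt}$, and Lemma 4.2 with $\nu=he$. □

**Theorem 4.1.** *Let $g\in(0,1]$ and $\varepsilon\in(0,1/2)$. Over all correctly oriented crowds with $\mathrm{opt}(p)=\varepsilon$, the supremum of the error of a steady state is*

$$W(g,\varepsilon)=\frac{\varepsilon}{\max\{2\varepsilon,\;2g-1+2(1-g)\varepsilon\}}.$$

*The supremum is the same over crowds of two workers.*

PROOF. *Upper bound.* Let $r$ be a steady state with error $e$, so that $q=r$ in Lemma 4.3. Apply Equ. (5) to $u_r$ with $p'=r$. Together with Equ. (7), this gives

$$\sqrt e\le\sqrt{\mathrm{opt}(r)}+(1-\sqrt g)\sqrt e.$$

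Combining this with Equ. (8), we obtain

$$ge\le\mathrm{opt}(r)\le\varepsilon+h(1-2\varepsilon)e.\tag{9}$$

Thus $e(2g-1+2h\varepsilon)\le\varepsilon$. Since also $e\le1/2$, we have $e\le W$.

*Lower bound.* If $g=1$, then $r=p$ is steady and $W=\varepsilon$. Otherwise $W>\varepsilon$. Choose any $x\in[\varepsilon,W)$ and let $p=(x,\varepsilon)$. With two workers it is optimal to follow the better one, so $\mathrm{opt}(p)=\varepsilon$.

Whenever $r_1<r_2$, the fused answer is $Y_1$, and

$$G_p(r)=\big(gx,\ \varepsilon+h(1-2\varepsilon)x\big).$$

The first coordinate is smaller than the second exactly when $x(2g-1+2h\varepsilon)<\varepsilon$. This holds because $x<W$. The displayed vector is therefore a steady state with error $x$. Let $x$ tend to $W$. □

**Corollary 4.1.** *In the setting of Theorem 4.1, $W(g,\varepsilon)=1/2$ if and only if $g\le\frac1{2(1-\varepsilon)}$. The supremum of $W(g,\varepsilon)/\varepsilon$ over $\varepsilon$ is $1/(2g-1)$ for $g>1/2$, and is infinite for $g\le1/2$.*

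**Table 2: Values of $W(g,\varepsilon)$**

| Optimal error | $g\le0.5$ | $g=0.6$ | $g=0.75$ | $g=0.9$ |
|---|---|---|---|---|
| 1% | 50% | 4.8% | 2.0% | 1.2% |
| 5% | 50% | 20.8% | 9.5% | 6.2% |
| 10% | 50% | 35.7% | 18.2% | 12.2% |

The example has two further consequences.

First, a perfect initial gold test does not prevent it. Start with $p_1<p_2=\varepsilon$ and exact estimates, and let $p_1$ rise to $x$ at any speed. The inequality in the proof holds at every step, so the system never stops following worker 1. Workers with declining performance appear in the traces of [13].

Second, the example uses only one property of the vote: of two disagreeing workers, it follows the one with the strictly smaller estimate. No fusion rule with this property can guarantee less than $W$ under the grading of Equ. (1). Log-odds weighting is thus minimax optimal among these rules.

### 4.4 Finite records and drifting workers

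Now let round $t$ consist of $L\ge2$ independent tasks, each of which is gold independently with probability $g$. The true rates follow a fixed sequence $p^t\in(0,1/2]^N$. The vote in round $t$ uses $r^t$. The next estimate $r_i^{t+1}$ is worker $i$'s observed frequency of disagreement in that round, truncated to $[1/L,1/2]$.

**Theorem 4.2.** *Let $g>1/2$ and $\gamma=\sqrt g-\sqrt{1-g}$. Suppose that $\mathrm{opt}(p^t)\le\varepsilon<1/2$ and $\|\sqrt{p^{t+1}}-\sqrt{p^t}\|\le\Delta$ for all $t$. Then, for every $r^0\in(0,1/2]^N$, the errors $e_t=\mathrm{err}(r^t,p^t)$ satisfy*

$$\sqrt{\mathbb Ee_t}\le\sqrt{W(g,\varepsilon)}+(1-\gamma)^t+\frac{\Delta+2\sqrt{N/L}}{\gamma}.$$

PROOF. Condition on $r^t$, and put $q=G_{p^t}(r^t)$ and $\omega=\|\sqrt{r^{t+1}}-\sqrt q\|$. Worker $i$'s disagreement count $K_i$ is binomial with parameters $L,q_i$.

If $q_i\ge1/L$, truncation moves $K_i/L$ toward $q_i$, so

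$$\mathbb E\Big(\sqrt{r_i^{t+1}}-\sqrt{q_i}\Big)^2\le\frac{\mathbb E(K_i/L-q_i)^2}{q_i}\le\frac1L.$$

If $q_i<1/L$, then $q_i<r_i^{t+1}\le(K_i+1)/L$. The same expectation is then at most $\mathbb E[r_i^{t+1}-q_i]\le1/L$. Hence $\mathbb E\omega^2\le N/L$.

By Lemmas 4.1 and 4.3,

$$\begin{aligned}\sqrt{e_{t+1}}&\le\Delta+\sqrt{\mathrm{opt}(r^{t+1})}+\big\|(\sqrt{p^t}-\sqrt{r^{t+1}})_+\big\|\\&\le\Delta+2\omega+\sqrt{\mathrm{opt}(q)}+\big\|(\sqrt{p^t}-\sqrt q)_+\big\|\\&\le\Delta+2\omega+\sqrt{\varepsilon+h(1-2\varepsilon)e_t}+(1-\sqrt g)\sqrt{e_t}.\end{aligned}$$

The last line also uses that the right side of Equ. (8) increases with $\varepsilon$. Put $x_t=\sqrt{\mathbb Ee_t}$ and $\sigma=\Delta+2\sqrt{N/L}$. Minkowski's inequality gives $x_{t+1}\le T(x_t)+\sigma$, where

$$T(x)=(1-\sqrt g)x+\sqrt{\varepsilon+h(1-2\varepsilon)x^2}.$$

For $x\ge0$ we have $0\le T'(x)\le1-\sqrt g+\sqrt h=1-\gamma$. Moreover, $T$ fixes $x_*=\sqrt{\varepsilon/(2g-1+2h\varepsilon)}$. Therefore

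$$(x_{t+1}-x_*)_+\le(1-\gamma)(x_t-x_*)_++\sigma.$$

Iterating gives $x_t\le x_*+(1-\gamma)^t+\sigma/\gamma$. Finally, $x_t^2\le1/2$ and $W=\min\{1/2,x_*^2\}$. □

### 4.5 Leaving the graded worker out

Self-agreement disappears if, on non-gold tasks, worker $i$ is graded against the weighted vote of the others. This change destroys the guarantee of Corollary 4.1.

**Proposition 4.1.** *Let $1/2\le g<1$ and $M>0$. There is a crowd for which every correctly oriented steady state of leave-one-out grading has error greater than $M\cdot\mathrm{opt}(p)$.*

PROOF. A steady state now satisfies $r_i=p_i+he_{-i}(1-2p_i)$, where $e_{-i}\le1/2$ is the error of the vote without $i$. Take an even number $k$ of workers with rate $1/4$, and one expert with rate $p_0\le1/4$.

Each ordinary worker has $r_i\le3/8$, and hence weight at least $\ln(5/3)$. The ordinary workers split evenly with probability at least $(3/4)^{k/2}/(k+1)$. On that event, any rule based on them errs half the time. Thus $r_0\ge h(3/4)^{k/2}/(4(k+1))$, and the expert's weight is at most

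$$\frac k2\ln\frac43+\ln\frac{4(k+1)}h.$$

For some $k$ depending only on $g$, this is less than $k\ln(5/3)$. The vote then errs whenever all ordinary workers do, which has probability $4^{-k}$. But $\mathrm{opt}(p)\le p_0$, and $p_0$ can be arbitrarily small. □

## 5. LARGE CROWDS

Many informative workers can outvote an overrated one. We now find the gold share at which this happens, in terms of $D=\sum_i\delta_i^2$.

**Theorem 5.1.** *For every $\eta\in(0,1)$ there is $D_0$ such that the following holds for every correctly oriented crowd with $D\ge D_0$.*

*1) If $g\ge(1+\eta)\frac{\ln D}{2D}$, every steady state has error at most $\exp(-D/3)$. If also $p_i\ge\exp(-D/10)$ for all $i$, its error is at most $(1+\exp(-D/10))\,\mathrm{opt}(p)$.*

*2) If $g\le(1-\eta)\frac{\ln D}{2D}$ and some worker has $p_i=1/2$, there is a steady state with error at least $1/2-D^{-2}$.*

PROOF. Throughout, $D$ is large in terms of $\eta$ alone, and by symmetry we condition on $Z=1$. For a state $r$ with error $e$, put $q=G_p(r)$, $m_i=1-2q_i$ and $\kappa=1-2he\ge g$. The vote $F_q$ has weights proportional to $b_i=\operatorname{artanh}m_i$. Equ. (2) becomes

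$$m_i=\kappa\delta_i+s_i,\qquad s_i=4hp_i(1-p_i)d_i\ge0.\tag{10}$$

Since $\operatorname{Cov}(u_r,X_i)=p_i(1-p_i)d_i$, Bessel's inequality gives

$$\|s\|^2\le4\sum_ip_i(1-p_i)d_i^2\le4\operatorname{Var}u_r\le1.\tag{11}$$

*Part 1, first claim.* Let $r=q$ be steady. Equ. (9) and the Bhattacharyya bound give

$$ge\le\mathrm{opt}(q)\le\prod_i\sqrt{1-m_i^2}\le\exp(-\kappa^2D/2).$$

As $g\ge1/D$, we have $e\le D\exp(-\kappa^2D/2)$. If $\kappa\ge1/20$, this forces $e\le0.05$. Then $\kappa\ge0.9$, and the same inequality gives $e\le\exp(-D/3)$.

It remains to exclude $\kappa<1/20$, in which case $e>0.475$. Let worker 1 have the largest $s_i$. For $i>1$, Equ. (11) gives $s_i\le1/\sqrt2$. Hence $m_i<0.76$ and $m_i\le b_i\le2m_i$.

We also have $q_1\ge g/4$. If $p_1\ge1/4$, this follows from $q_1\ge gp_1$. Otherwise $s_1\le3/4$, so $q_1\ge0.1$, while $g\le\kappa<1/20$. Therefore

$$b_1\le\tfrac12\ln(4/g)\le\tfrac12\ln D\le\frac{\kappa D}{1+\eta}.$$

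The sum $V=\sum_{i>1}b_iY_i$ has mean at least $\kappa(D-1)$ and standard deviation at most $2\|m\|\le2(\kappa\sqrt D+1)$. An error requires $V\le b_1$, which is at least $\eta\kappa D/3$ below the mean. By Chebyshev's inequality,

$$e\le\frac{36}{\eta^2}\Big(\frac1{\sqrt D}+\frac1{\kappa D}\Big)^2.$$

Since $\kappa D\ge\frac12\ln D$, the right side tends to zero. This contradicts $e>0.475$.

*Part 1, second claim.* Let $\mu=\mathbb E[Yu_r]/e$ be the mean answer vector given an error. By Equ. (2), $q-p=he\mu$. For any vector $\lambda$, Jensen's inequality and Hoeffding's lemma give

$$\exp(\lambda\cdot(\mu-\delta))\le\frac{\mathbb E\exp(\lambda\cdot(Y-\delta))}{e}\le\frac{\exp(\|\lambda\|^2/2)}{e}.$$

Taking $\lambda=\mu-\delta$ yields $\|\mu-\delta\|^2\le2\ln(1/e)$. The first claim gives $\|\delta\|^2=D\le3\ln(1/e)$, so $\|\mu\|\le4\sqrt{\ln(1/e)}$. It also gives $p_i\ge\exp(-D/10)\ge e^{0.3}$, where $e$ still denotes the error. Hence

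$$\|\sqrt q-\sqrt p\|\le\frac{\|q-p\|}{\min_i\sqrt{p_i}}\le4e^{0.85}\sqrt{\ln(1/e)}.$$

Two applications of Lemma 4.1 give $\sqrt e\le\sqrt{\mathrm{opt}(p)}+2\|\sqrt q-\sqrt p\|$. Thus

$$\sqrt{\mathrm{opt}(p)/e}\ge1-8e^{0.35}\sqrt{\ln(1/e)}.$$

The claim follows because $e\le\exp(-D/3)$ and $0.35/3>1/10$.

*Part 2.* Let $p_1=1/2$, and call $r$ *captured* if $\Pr(F_r\ne Y_1)\le D^{-2}$. A captured state has error $e\ge1/2-D^{-2}$. The state $(1/4,1/2,\dots,1/2)$ is captured. By Lemma 3.2, it suffices to show that $q=G_p(r)$ is captured whenever $r$ is.

For a captured $r$, we have $\kappa\le g+2D^{-2}$ and $q_1\le g/2+D^{-2}$. Hence

$$b_1\ge(\tfrac12-o(1))\ln D.$$

Bessel's inequality applied to $u_r-X_1$ gives

$$\sum_{i>1}s_i^2\le4\,\mathbb E(u_r-X_1)^2\le4\Pr(F_r\ne Y_1)\le4D^{-2}.$$

So, uniformly over $i>1$, we have $m_i=o(1)$ and $b_i=(1+o(1))m_i$. For $V=\sum_{i>1}b_iY_i$, Equ. (10) and Cauchy–Schwarz give

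$$0\le\mathbb EV\le(1+o(1))\Big(\kappa D+\frac2{\sqrt D}\Big)\le\Big(\frac{1-\eta}2+o(1)\Big)\ln D,$$

and $\sum_{i>1}b_i^2=O((\ln D)^2/D)$.

The vote $F_q$ can differ from $Y_1$ only if $|V|\ge b_1$. This requires $|V-\mathbb EV|\ge(\eta/3)\ln D$. By Hoeffding's inequality, its probability is at most $2\exp(-c\eta^2D)\le D^{-2}$, where $c>0$ is an absolute constant. Thus $q$ is captured. □

In both parts the optimal error is at most $\exp(-D/2)$. The failure in part 2 is therefore due entirely to grading.

## 6. RELATED WORK

Alternating between estimates of labels and of error rates goes back to Dawid and Skene [6]. Grading against a single fused answer is the classification version of EM, studied by Celeux and Govaert [5]. Bryant and Williamson [4] showed that estimates of this kind can remain biased with unlimited data. Nigam et al. [10] found experimentally that down-weighting unlabeled data can help naive Bayes classifiers trained by EM. Theorem 4.1 gives the exact worst-case effect of the bias on classification error, for every weighting, in the model of Section 3.

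For known error rates, Berend and Kontorovich [2] and Kontorovich and Avital [8] bound the error of the optimal vote. The former also treat rates estimated from true labels. Neither considers feedback from the vote to the estimates. Since $W$ is nondecreasing in $\varepsilon$, Theorem 4.1 converts their upper bounds on $\mathrm{opt}(p)$ into bounds for self-graded steady states.

The closest work to ours, besides [13], is that of Li and Yu [9]. They iterate weighted voting with linear weights and prove an error bound for one step started from the unweighted majority. Zhang et al. [14] analyze EM from a spectral initialization, and Bonald and Combes [3] estimate error rates from agreement between workers. These works show when accurate aggregation is possible without gold. We instead bound every correctly oriented steady state of the grading scheme of [13], for every crowd and gold share. We know of no earlier bound of this form, or of the threshold in Theorem 5.1.

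Lemma 4.2 is due in substance to Evans et al. [7]. The uniform case of Equ. (6) is a standard Fourier estimate (see [12] for background). Passing to biased bits through a random set of fair bits is also a known device, used for example in [1].

## 7. CONCLUSION

For a fixed set of independent, correctly oriented workers, we found the exact worst-case steady-state error of the self-grading used in CrowdSelect. A small gold share gives no guarantee over all crowds, and a share $g>1/2$ gives the factor $1/(2g-1)$. For crowds with large total squared bias $D$, a share slightly above $\ln D/(2D)$ is enough to make the error exponentially small.

The lower bounds concern this grading scheme and do not apply to all estimators. We have not determined the worst case when some workers are wrongly oriented. Other open directions are tasks with more than two labels, and the interaction of self-grading with repeated selection under a budget.

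## 8. REFERENCES

[1] D. Ahlberg, E. Broman, S. Griffiths, and R. Morris. Noise sensitivity in continuum percolation. *Israel Journal of Mathematics*, 2014.

[2] D. Berend and A. Kontorovich. Consistency of weighted majority votes. In *Proc. of NIPS*, 2014. arXiv:1312.0451.

[3] T. Bonald and R. Combes. A streaming algorithm for crowdsourced data classification. arXiv:1602.07107, 2016.

[4] P. Bryant and J. A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika*, 1978.

[5] G. Celeux and G. Govaert. A classification EM algorithm for clustering and two stochastic versions. *Computational Statistics & Data Analysis*, 1992.

[6] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[7] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.

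[8] A. Kontorovich and A. Avital. Sharp bounds on aggregate expert error. arXiv:2407.16642, 2024.

[9] H. Li and B. Yu. Error rate bounds and iterative weighted majority voting for crowdsourcing. arXiv:1411.4086, 2014.

[10] K. Nigam, A. McCallum, S. Thrun, and T. Mitchell. Text classification from labeled and unlabeled documents using EM. *Machine Learning*, 2000.

[11] S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 1982.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] C. Qiu, A. C. Squicciarini, B. Carminati, J. Caverlee, and D. R. Khare. CrowdSelect: Increasing accuracy of crowdsourcing tasks through behavior prediction and user selection. In *Proc. of CIKM*, 2016.

[14] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. In *Proc. of NIPS*, 2014.
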